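# RANKING AND SELECTION UNDER INPUT UNCERTAINTY: A COUPLING PROOF OF ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When competing systems are simulated under a fitted input model, the estimated gap between two of them carries both input error and simulation error. Wu and Zhou (2017) base their budget allocation on a central limit theorem for this gap. We give a short and complete proof of that theorem in its original setting: a parametric model with Fisher information, a consistent and asymptotically normal maximum likelihood estimator, differentiable output means, continuous output variances, and independent replications whose number is asymptotically proportional to the data size. An accept-or-redraw coupling and one second-moment inequality reduce the theorem to the ordinary central limit theorem and the delta method. The proof uses no characteristic functions, triangular-array limit theorems, or moments beyond the second.

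## 1 INTRODUCTION

A simulation study usually rests on two finite samples. Real-world observations are used to fit an input distribution, and simulated draws from the fitted distribution are used to estimate performance. The resulting errors are known as input uncertainty and stochastic uncertainty. They are dependent, because the first sample determines the law of the second.

In ranking and selection (R&S), the quantity of interest is the performance gap between two systems. Theorem 1 of Wu and Zhou (2017) states that the estimated gap is asymptotically normal, with a variance that adds the contributions of the two errors. This result lets them extend the computing budget allocation of Chen et al. (2000) to a budget that pays for data as well as replications.

The variance decomposition for a single system goes back to Cheng and Holland (1997). Wu and Zhou (2017) argue by expanding a conditional characteristic function, a step whose remainder needs further justification (see Section 3.2). Their work is extended to several input distributions by Wu, Wang, and Zhou (2017), and a limit theorem for sequentially collected data appears in Wang and Zhou (2025). In a nonparametric setting, Lam and Qian (2017) separate the two errors with a conditional Berry–Esseen bound, which requires third moments. Glynn et al. (2020) give a simple proof of a related central limit theorem (CLT) for an estimated function at an estimated point.

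In this paper, we pair each draw from the fitted distribution with a draw from the true one. The latter draws are exactly independent of the data, and switching to them changes the centered simulation error by a negligible amount. This makes rigorous the intuition, offered by Wu and Zhou after their proof, that the simulated inputs eventually behave like true ones.

The ingredients are classical. Comparing centered sums through a termwise mean-square coupling is the method of Mallows (1972), which Bickel and Freedman (1981) applied to the bootstrap. Our coupling is the standard maximal coupling (Lindvall 1992), and our estimate for it is a variant of the argument of Scheffé (1947). Our contribution is to combine these into a direct proof. Since the coupling is explicit, no facts about the Mallows metric are needed.

## 2 PROBLEM FORMULATION

### 2.1 The Input Model

The input $\xi\in\mathbb R^m$ has distribution $F^c=F(\cdot;\theta^c)$, a member of a family indexed by $\theta\in\Theta\subseteq\mathbb R^p$. As likelihood estimation requires, the family has densities $f_\theta(x)$, measurable in $(x,\theta)$, with respect to a $\sigma$-finite measure $\mu$. Discrete distributions are included. Write $f_c:=f_{\theta^c}$.

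Let $\hat\theta_N$ be the maximum likelihood estimator (MLE) computed from $N$ independent and identically distributed (i.i.d.) observations from $F^c$. The standing hypothesis of Wu and Zhou (2017) is
$$\sqrt N(\hat\theta_N-\theta^c)\Rightarrow\mathscr N\big(0,[I(\theta^c)]^{-1}\big),\tag{1}$$
where $\Rightarrow$ denotes convergence in distribution and $I(\theta^c)$ is the Fisher information, that is, the second-moment matrix of the score $\nabla_\theta\log f_\theta(\xi)$ at $\theta^c$ under $F^c$.

For the score to be defined, $\theta\mapsto f_\theta(x)$ must be differentiable at $\theta^c$ for $F^c$-almost every $x$. We use only the weaker consequence
$$f_\theta(x)\to f_c(x)\quad\text{as }\theta\to\theta^c,\quad\text{for }F^c\text{-almost every }x.\tag{2}$$
Thus (2) is already part of the setting in which (1) is stated. The alternative definition of Fisher information, through differentiability in quadratic mean, is covered after the proof.

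### 2.2 The Simulation Estimator

Each system $i\in\mathscr I=\{1,\dots,K\}$ has a measurable output function $h_i:\mathbb R^m\to\mathbb R$. Let $H_i(\theta)$ and $\sigma_i^2(\theta)$ be the mean and variance of $h_i(\xi)$ under $F(\cdot;\theta)$. System $i$ receives a deterministic number $M_i=M_i(N)$ of replications, and its performance is estimated by
$$\hat H_i(\hat\theta_N):=\frac1{M_i}\sum_{r=1}^{M_i}h_i(\hat\xi_{ir}).$$
Given the data, the inputs $\hat\xi_{ir}$ are i.i.d. from $F(\cdot;\hat\theta_N)$ across replications and systems. For two systems, set $\delta_{ij}:=H_i-H_j$.

## 3 ASYMPTOTIC NORMALITY UNDER INPUT UNCERTAINTY

### 3.1 The Theorem and Its Proof

The following conditions are those of Wu and Zhou (2017).

**Assumption 1**

1. The estimator $\hat\theta_N$ converges to $\theta^c$ almost surely.
2. Each variance function $\sigma_i^2$ is finite and continuous.
3. Each mean function $H_i$ is differentiable at $\theta^c$.

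We take three textbook limit theorems as known (van der Vaart 1998, Chapters 2 and 3).

- *CLT.* The mean $\bar Y_M$ of $M$ i.i.d. variables with finite variance satisfies $\sqrt M(\bar Y_M-\mathbb EY_1)\Rightarrow\mathscr N(0,\operatorname{Var}Y_1)$.
- *Delta method.* If $\sqrt N(\hat\theta_N-\theta^c)\Rightarrow Z$ and $g$ is differentiable at $\theta^c$, then $\sqrt N[g(\hat\theta_N)-g(\theta^c)]\Rightarrow\nabla g(\theta^c)^\intercal Z$.
- *Slutsky's lemma.* Adding a term that tends to zero in probability does not change a limit in distribution.

**Theorem 1** (Wu and Zhou 2017) In the setting of Section 2, let Assumption 1 hold and suppose that $N/M_k\to\alpha_k\in(0,\infty)$ for every $k\in\mathscr I$. Then for distinct systems $i$ and $j$,
$$\sqrt N\big[\hat H_i(\hat\theta_N)-\hat H_j(\hat\theta_N)-\delta_{ij}(\theta^c)\big]\Rightarrow\mathscr N\big(0,\ \sigma_{H_{ij}}^2+\alpha_i\sigma_i^2(\theta^c)+\alpha_j\sigma_j^2(\theta^c)\big),\tag{3}$$
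where $\sigma^2_{H_{ij}}:=\nabla\delta_{ij}(\theta^c)^\intercal[I(\theta^c)]^{-1}\nabla\delta_{ij}(\theta^c)$.

*Proof.* **Step 1: couple one replication.** Fix $\theta$ and draw $\xi$ from $f_c$. With probability $\min\{1,f_\theta(\xi)/f_c(\xi)\}$, set $\hat\xi=\xi$. Otherwise, on an event we call $D$, draw $\hat\xi$ from the density proportional to $(f_\theta-f_c)^+$. Since $\mathbb P(D)=\int(f_c-f_\theta)^+d\mu=\int(f_\theta-f_c)^+d\mu$, the density of $\hat\xi$ is $\min\{f_c,f_\theta\}+(f_\theta-f_c)^+=f_\theta$.

For each system $k$,
$$[h_k(\hat\xi)-h_k(\xi)]^2\le2\big[h_k(\hat\xi)^2-h_k(\xi)^2\big]+4h_k(\xi)^2\mathbf 1_D.$$
Indeed, both sides vanish off $D$, and on $D$ this is $(a-b)^2\le2a^2+2b^2$. Taking expectations and writing $m_k:=\sigma_k^2+H_k^2$ gives
$$\varepsilon_k(\theta):=\mathbb E\big\{[h_k(\hat\xi)-h_k(\xi)]^2\big\}\le2[m_k(\theta)-m_k(\theta^c)]+4\int h_k^2\,(f_c-f_\theta)^+d\mu.\tag{4}$$
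As $\theta\to\theta^c$, the first term tends to zero by Assumption 1. The second does so by (2) and dominated convergence, with dominating function $h_k^2f_c$. Hence $\varepsilon_k(\theta)\to0=\varepsilon_k(\theta^c)$.

**Step 2: switch to the true inputs.** Statement (3) concerns only distributions, so for each $N$ we may generate the inputs as follows. Given the data, draw independent pairs $(\xi_{kr},\hat\xi_{kr})$ as in Step 1, with $\theta=\hat\theta_N$. The $\hat\xi_{kr}$ have the required conditional law. The $\xi_{kr}$ are i.i.d. from $F^c$ whatever the data are, so they are independent of $\hat\theta_N$. Define
$$S_k:=\frac1{M_k}\sum_{r=1}^{M_k}h_k(\xi_{kr})-H_k(\theta^c),\qquad R_k:=\hat H_k(\hat\theta_N)-H_k(\hat\theta_N)-S_k.$$
Given $\hat\theta_N$, the variable $R_k$ is the centered average of the $M_k$ i.i.d. differences $h_k(\hat\xi_{kr})-h_k(\xi_{kr})$. Its conditional variance is therefore at most $\varepsilon_k(\hat\theta_N)/M_k$. Since $\varepsilon_k(\hat\theta_N)\to0$ almost surely, Chebyshev's inequality and bounded convergence give, for every $\eta>0$,
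$$\mathbb P\{\sqrt N|R_k|>\eta\}\le\mathbb E\min\Big\{1,\ \frac N{M_k}\frac{\varepsilon_k(\hat\theta_N)}{\eta^2}\Big\}\to0.\tag{5}$$

**Step 3: add independent terms.** The left side of (3) equals
$$\sqrt N[\delta_{ij}(\hat\theta_N)-\delta_{ij}(\theta^c)]+\sqrt NS_i-\sqrt NS_j+\sqrt N(R_i-R_j).$$
The first three terms are independent for every $N$. By the delta method and the CLT, they converge to centered normal laws with variances $\sigma^2_{H_{ij}}$, $\alpha_i\sigma_i^2(\theta^c)$ and $\alpha_j\sigma_j^2(\theta^c)$. Their sum thus converges to the law in (3). The last term tends to zero in probability by (5), and Slutsky's lemma finishes the proof. □

The coupling explains why the variances add. Redrawing some of the inputs shifts the mean output by exactly $H_k(\hat\theta_N)-H_k(\theta^c)$, which is the input error. The fluctuation around this shift is $R_k$, which is negligible. What remains is $S_k$, the error of a simulation that never saw the data.

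The proof also applies if Fisher information is defined through differentiability in quadratic mean. In that case $\sqrt{f_\theta}\to\sqrt{f_c}$ in $L^2(\mu)$, so $f_\theta\to f_c$ in $L^1(\mu)$. For any $L>0$, the integral in (4) is at most
$$L\|f_\theta-f_c\|_1+\int_{\{h_k^2>L\}}h_k^2f_c\,d\mu,$$
which vanishes on letting $\theta\to\theta^c$ and then $L\to\infty$. This replaces the only use of (2).

### 3.2 Comparison With the Characteristic Function Argument

Wu and Zhou (2017) write the conditional characteristic function of one centered and scaled replication as
$$1-\frac{\sigma_k^2(\hat\theta_N)\,t^2N}{2M_k^2}+o(1/M_k)$$
and raise it to the power $M_k$. This expansion is standard for a fixed distribution. Here the distribution changes with $N$, so the remainder must be controlled along the sequence $\hat\theta_N$. The following example shows that Assumption 1 and a normal limit for the estimator do not provide this control by themselves.

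Let $\theta^c=0$, $q(0)=1$, and $q(\theta)=\min\{1,\theta^4\}$ for $\theta\ne0$. Take $\xi=(Z,V)$ with $V=BW/\sqrt{q(\theta)}$, where $Z\sim\mathscr N(\theta,1)$, $W\sim\mathscr N(0,1)$ and $B\sim\text{Bernoulli}(q(\theta))$ are independent. Let $h_1(\xi)=V$, $h_2\equiv-1$ and $M_1=M_2=N$, and estimate $\theta$ by the average $\hat\theta_N$ of the observed $Z$'s.

All output means and variances are constant in $\theta$, with $\sigma_1^2=1$ and $\sigma_2^2=0$. The estimator is strongly consistent and $\sqrt N\hat\theta_N\sim\mathscr N(0,1)$. The expansion would therefore give the limit $\mathscr N(0,1)$ in (3). However, the probability that any simulated $V$ for system 1 is nonzero is at most $N\,\mathbb E\hat\theta_N^4=3/N$, so the actual limit is zero.

This does not contradict Theorem 1, since the model has no score at $\theta^c$ and the estimator is not the MLE. It shows that a complete proof must use more about the model than its first two output moments, as we do through (2).

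To complete the characteristic function argument, one would first establish uniform integrability of the squared outputs, by an estimate much like (4). One would then still need a uniform Taylor bound, the limit of the conditional product, the removal of the conditioning, and Lévy's continuity theorem. A conditional Lindeberg–Feller argument needs the same initial estimate and must also turn a conditional limit into a joint one. In our proof, (4) is followed by a single use of Chebyshev's inequality, after which only independent terms remain.

## 4 CONCLUSION AND FUTURE WORK

We have proved the asymptotic normality theorem of Wu and Zhou (2017) under its original hypotheses by coupling the simulated inputs with true ones. Like that theorem, our proof takes the replication counts to be deterministic. A natural next question is whether the same coupling can handle counts chosen adaptively from the data and from earlier outputs.
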